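# One Chain Suffices: A Short Proof of the Multi-Graph Bound for Vehicle Routing on Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vehicle routing problem with time windows on a road network can be modelled by a multi-graph whose arcs represent non-dominated paths. Letchford and Nasiri showed that, with customer set $C$, positive integer data and time horizon $T$, a network with $\mathcal{O}(|C|\log T)$ arcs can yield a multi-graph with $\Theta(|C|^2T)$ arcs. We give a simpler proof, in which all customers share one chain of 4-cycles and a single rule determines all costs. Our network has only $\mathcal{O}(|C|+\log T)$ arcs, which is best possible up to a constant factor.

**Keywords:** Vehicle routing, road networks, multi-graphs, non-dominated paths.

## 1 Introduction

In a *Vehicle Routing Problem* (VRP) with time windows, a route is judged by its cost, but its feasibility depends on its timing. On a road network, a slow, cheap path and a fast, expensive one may therefore both be worth keeping. Garaix *et al.* [4] store such alternatives as parallel arcs of a *multi-graph* on the depot and the customers.

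This multi-graph can be far larger than the network. Write $C$ for the customer set and $T$ for the time horizon, and let all costs and times be positive integers. Letchford and Nasiri [7, Theorem 1] proved that $\Theta(|C|^2T)$ multi-graph arcs can arise from a network with $\mathcal{O}(|C|\log T)$ arcs. They build an example for one customer, glue together $|C|$ copies of it, and then combine paths from different copies.

We show that the copying and combining can be dropped. We place the depot and customers at the two ends of a single chain, which every path crosses in the same number of steps. On each edge, cost and time add up to the same constant. No crossing path can then dominate another, and we only have to count the crossing paths. Sharing the chain also strengthens the theorem, since $\mathcal{O}(|C|+\log T)$ arcs now suffice.

Section 2 gives the definitions and discusses earlier work. Section 3 contains the proof. Section 4, which is not needed for the proof, shows that the size of our network has the optimal order. Section 5 concludes.

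## 2 Literature Review

We recall the multi-graph in Subsection 2.1, the classical ideas that we borrow in Subsection 2.2, and the earlier proof in Subsection 2.3.

### 2.1 Road networks and multi-graphs

We use the multi-vehicle setting of [7]. A road network $\tilde G$ contains a depot $0$ and a set $C$ of $n$ customers. We call these $n+1$ nodes *terminals*. Each edge $e$ has a cost $c_e$ and a time $t_e$, both positive integers. An undirected edge stands for two opposite arcs with the same data. Each customer has a service time and a window in which service must begin. A route is *feasible* if it leaves the depot at time $0$, respects the windows of the customers that it serves, and is back by time $T$.

A path *dominates* another with the same ends if it is no worse in either cost or time, and better in at least one. Removing a cycle from a walk improves both criteria, so "path" will always mean "simple path".

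For each ordered pair $(i,j)$ of distinct terminals, the multi-graph of [4] has one arc for each cost–time vector attained by a non-dominated path from $i$ to $j$. Paths of time greater than $T$ are discarded. Parallel arcs have different times, since otherwise the cheaper one would dominate. Hence

$$\text{each ordered pair of terminals contributes at most } T \text{ arcs.} \tag{1}$$

One may also discard every path that lies on no feasible route. Our lower bound holds even then.

For more recent algorithmic work, see Ben Ticha *et al.*, who study both the multi-graph [1] and the road network itself [2].

### 2.2 Instances with many non-dominated solutions

Hansen [6] showed that two nodes can be joined by exponentially many non-dominated paths, using a chain of binary choices weighted by powers of two. Our chain is a variant of his.

We also use a standard device: if all solutions have equally many edges, and the two weights of every edge have the same sum, then no solution dominates another. It appears, for example, in the spanning tree instances of Hamacher and Ruhe [5]; see also [3]. We claim neither idea as new, and we prove what we need directly.

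### 2.3 The earlier proof

The only previous proof of the $\Theta(|C|^2T)$ bound that we know is that of Letchford and Nasiri. (Their paper was later published with Oukil [8]. Our comparison is with the working paper [7].)

They first treat one customer, using a chain of triangles with three kinds of edge, and give formulae for the cost and time of its paths. For several customers, they join copies of this chain at the depot and enlarge the horizon. A path between two customers is then obtained by splitting the desired time into two parts and concatenating a non-dominated path for each part.

This last step relies on the particular formulae, because concatenation does not preserve non-domination in general. For instance, let one leg offer the vectors $(1,2)$ and $(3,1)$, and the next offer $(1,3)$ and $(2,1)$. Then $(3,1)+(1,3)$ is dominated by $(1,2)+(2,1)$. The proof below has no such step.

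## 3 A Single-Chain Construction

**Theorem 1** *For all integers $n\ge1$ and $T\ge9$, there is an instance with $n$ customers and horizon $T$, on an undirected network with at most $n+4\log_2T$ edges, whose multi-graph has between $n(n+1)T/36$ and $n(n+1)T$ arcs.*

Counting each edge as two arcs gives $\mathcal{O}(|C|+\log T)$ arcs, and in particular $\mathcal{O}(|C|\log T)$. So this statement contains Theorem 1 of [7].

**Proof.** Let $k\ge 0$ be the largest integer with $9\cdot2^k\le T$. Take nodes $v_0,\dots,v_k$. For $h=0,\dots,k-1$, join $v_h$ to $v_{h+1}$ by an upper and a lower path, each consisting of two edges through a new node. Split the terminals into two groups as evenly as possible. Attach those of one group to $v_0$, and those of the other to $v_k$, as leaves (see Figure 1). This uses $n+1+4k\le n+4\log_2T$ edges.

Give the first edge of upper path $h$ the time $1+2^h$, and all other edges the time $1$. Give every edge the positive cost

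$$c_e=T-t_e .$$

Let every customer have window $[0,T]$ and service time $1$.

Consider terminals $i$ and $j$ in different groups. A path from $i$ to $j$ consists of $k$ choices between upper and lower. It has $2k+2$ edges and takes time $2k+2+s$, where $s\in\{0,\dots,2^k-1\}$ records the choices in binary. These $2^k$ paths thus have distinct times. None dominates another, because cost plus time equals $(2k+2)T$ for all of them.

Each of these paths lies on a feasible route. Indeed, since $k+1\le2^k$, each takes time less than $3\cdot2^k$, as does the two-edge path between terminals of the same group. A route from the depot to $i$, along the given path to $j$, and back to the depot has at most three such legs. Including service, it takes at most $9\cdot2^k\le T$.

At least $n(n+1)/2$ ordered pairs of terminals lie in different groups, and each contributes $2^k>T/18$ arcs. This gives the lower bound, and (1) gives the upper bound. □

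```
 0      o       o       o      b
  \   2/ \    3/ \    5/ \    /
   \  /   \   /   \   /   \  /
    v0      v1      v2     v3
   /  \   /   \   /   \   /  \
  /    \ /     \ /     \ /    \
 a      o       o       o      c
```

Figure 1: The network for $k=3$, with depot $0$ and customers $a,b,c$. Edge labels are times, and unlabelled edges have time $1$.

Like the network in [7], ours is undirected and planar, has no parallel edges, and has positive integer data. Every path between terminals lies on a feasible route, so the count does not depend on how infeasible paths are discarded. If vehicle capacities are present, one can take unit demands and any capacity of at least two.

We remark that in [7] *every* pair of terminals has $\Theta(T)$ parallel arcs, whereas our proof gives this for at least half of the pairs. The theorem does not require more, but the same chain serves all pairs if one-way streets are allowed. Direct the chain from $v_0$ to $v_k$, and replace the leaf edges by arcs $(i,v_0)$ and $(v_k,i)$, of time $1$ and cost $T-1$, for every terminal $i$. Each path between distinct terminals now crosses the chain exactly once. The same argument then yields exactly $n(n+1)2^k$ multi-graph arcs from $2(n+1)+4k$ network arcs.

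## 4 Optimality of the Network Size

Both terms in the bound $\mathcal{O}(|C|+\log T)$ are necessary.

**Proposition 2** *Let $0<\varepsilon\le1$ and $n\ge 1$. Suppose that a network with $m$ edges or arcs, positive integer data, $n$ customers and horizon $T$ has a multi-graph with at least $\varepsilon\,n(n+1)T$ arcs. Then*

$$m\ge\max\{\varepsilon n,\ \log_2(\varepsilon T)\}.$$

*In particular, $m=\Omega(n+\log T)$ for fixed $\varepsilon$.*

**Proof.** Some terminal is the tail of at least $\varepsilon nT$ multi-graph arcs. By (1), it reaches at least $\varepsilon n$ other terminals in the network, so $m\ge\varepsilon n$.

Moreover, some ordered pair of terminals contributes at least $\varepsilon T$ arcs. The corresponding paths have distinct edge sets, so $2^m\ge\varepsilon T$. □

## 5 Conclusion

The bound of Letchford and Nasiri follows from counting the paths across one chain. The choice of end-points supplies the factor $|C|^2$, and the choices along the chain supply the factor $T$. The argument needs no separate one-customer case, no gluing of copies, and no check that concatenated paths remain non-dominated. It also shows, together with Proposition 2, that the smallest networks whose multi-graphs have order $|C|^2T$ arcs have size $\Theta(|C|+\log T)$.
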